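# The Limits of Greedy for Submodular Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In submodular clustering, we choose $k$ centers from a candidate set in a metric space, and each input point receives service $\phi(r)$, where $r$ is its distance to the nearest center. Let $\eta=\inf_x\phi(3x)/\phi(x)$. Banihashem et al. proved that greedy has approximation ratio $1-1/e+\Omega(\eta^2)$. We determine how far this guarantee for greedy can be improved. For $\eta=1-\varepsilon$ and $\varepsilon\to0$, the worst ratio over all service functions and instances is
$$1-\sqrt{\varepsilon\log_2(1/\varepsilon)/12}\ \pm\ O(\sqrt\varepsilon).$$
The tight example lies in high-dimensional Euclidean space and uses a staircase service function. Known LP rounding loses only $O(\varepsilon)$, so greedy's loss is larger by an unbounded factor. For $\phi(x)=1/(1+x^\alpha)$ with $\alpha\to0$, greedy's ratio is $1-\Theta(\alpha\log(1/\alpha))$. Finally, for every $\phi$, it is $1-1/e+\Theta(\eta)$. Our examples use candidate centers distinct from the input points.

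## 1 Introduction

Many clustering and summarization tasks ask for a few representatives that serve a data set well. *Submodular clustering* models this with a non-increasing service function $\phi:\mathbb R^{\ge0}\to\mathbb R^{\ge0}$. Given points $P$ and candidate centers $\mathcal U$ in a metric space, the task is to find $k$ centers $U\subseteq\mathcal U$ maximizing
$$f(U)=\sum_{p\in P}\phi(d(U,p)).$$
The usual algorithm is greedy, which repeatedly adds a center of largest marginal gain. Submodularity gives it ratio $1-1/e$ [NWF78].

Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi [BBE+26] showed that the metric helps greedy when service does not decay too abruptly. Define
$$\gamma_\phi=\inf_{x\ge0}\frac{\phi(2x)}{\phi(x)},\qquad \eta_\phi=\inf_{x\ge0}\frac{\phi(3x)}{\phi(x)},$$
with $0/0=1$. They proved the ratio $1-1/e+c\eta_\phi^2\ge1-1/e+c\gamma_\phi^4$ for a small constant $c>0$. They also proved that beating $1-1/e$ by a constant is NP-hard when $\gamma_\phi=0$, and left the quantitative gap open.

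Their guarantee leaves room at both ends. For small $\eta_\phi$, no example matches the quadratic dependence. For $\eta_\phi=1$ the problem is trivial, yet the guarantee stays near $1-1/e$.

**Question.** *How quickly does greedy's ratio leave $1-1/e$ as $\eta_\phi$ grows from $0$? Does it approach $1$ as $\eta_\phi\to1$, and at what rate?*

### 1.1 Our contributions

Let $G(\phi)$ be the infimum of greedy's ratio over all instances and all ways of breaking ties. Let $G^*(\eta)=\inf\{G(\phi):\eta_\phi\ge\eta\}$.

If tripling a distance costs at most an $\varepsilon$ fraction of the service, one might expect greedy to lose $O(\varepsilon)$. Our main result shows that it can lose much more, and finds the loss with its leading constant.

**Theorem 1.** *As $\varepsilon\to0$,*
$$G^*(1-\varepsilon)=1-\sqrt{\frac{\varepsilon\log_2(1/\varepsilon)}{12}}\pm O(\sqrt\varepsilon).$$
*The upper bound is witnessed by a staircase function on Euclidean instances of unbounded dimension, under every tie-breaking rule.*

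For the inverse-power functions considered in [BBE+26], the loss is smaller but still superlinear.

**Theorem 2.** *For $\phi_\alpha(x)=1/(1+x^\alpha)$ and $\alpha\to0$, we have $G(\phi_\alpha)=1-\Theta(\alpha\log(1/\alpha))$. The guarantee $1-O(\alpha\log(1/\alpha))$ holds for every $\phi$ satisfying $\phi(cx)\ge c^{-\alpha}\phi(x)$ for all $c\ge1$ and $x\ge0$.*

These losses are specific to greedy. A rounding theorem of Harris et al. [HLP+19] gives expected ratio $\eta_\phi^2$ in polynomial time (Appendix C). This is at least $1-2\varepsilon$ in Theorem 1 and equals $1-O(\alpha)$ in Theorem 2.

At the other end, the correct dependence is linear.

**Theorem 3.** *For every $\phi$,*
$$1-1/e+10^{-7}\eta_\phi\ \le\ G(\phi)\ \le\ 1-1/e+\eta_\phi/e.$$

**Remark 4.** We always have $\eta_\phi\ge\gamma_\phi^2$, with equality for $\phi(x)=\gamma^{\max(0,\lceil\log_2x\rceil)}$. Thus the exponent in the greedy guarantee $c\gamma_\phi^4$ improves to $2$ and no further.

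All our examples have $\mathcal U\cap P=\emptyset$. We do not determine the leading constants in Theorems 2 and 3, or the best ratio achievable by arbitrary polynomial-time algorithms.

## 2 Related work

**Service maximization.** The closest work is [BBE+26]. Our proof of Theorem 3 builds on two of its ideas: a three-edge triangle comparison, and the observation that overlap between optimal centers speeds up the early greedy steps. Backurs and Har-Peled [BHP20] give an approximation scheme in fixed Euclidean dimension. He, Cheng and Dong [HCD26] study planar distance-decay location, using the general submodular and curvature guarantees for greedy.

**Submodular optimization.** Several known notions of closeness to an easy objective give greedy a linear loss. Curvature $\varepsilon$ costs $O(\varepsilon)$ [CC84], and so does pointwise $\varepsilon$-closeness of a monotone submodular function to a linear one [RTV17]. Theorem 1 shows that slow decay behaves differently.

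**Hard instances.** The upper bound in Theorem 3 combines the classical tight example for greedy [CFN77, NWF78] with the metric of Guha and Khuller [GK98]. The examples for Theorems 1 and 2 use trees with geometrically increasing edge lengths, a familiar device in facility location lower bounds [Fot08]. Their weights and the matching analyses are, to our knowledge, new.

## 3 Preliminaries

**Problem setting.** The sets $P$ and $\mathcal U$ are finite, $1\le k\le|\mathcal U|$, and $f(\emptyset)=0$. We write $f(U,p)$ for the service that $U$ gives to $p$, and $f(u\mid U)=f(U\cup\{u\})-f(U)$. Fix an optimal set $O$ of $k$ centers, with value $\mathrm{OPT}>0$.

**Layers.** A *layer* is a pair $(p,h)\in P\times(0,\infty)$. A center $u$ covers the layers
$$L(u)=\{(p,h):h\le\phi(d(u,p))\}.$$
Put $L(U)=\bigcup_{u\in U}L(u)$. We measure a set of layers by its total length over all points, so $f(U)=|L(U)|$.

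**Notation.** Greedy selects $u_1,\dots,u_k$, and $A_t=\{u_1,\dots,u_t\}$. Step $t$ gains the layers $X_t=L(u_t)\setminus L(A_{t-1})$. Their measure is $\Delta_t$, of which $g_{t,p}$ lies over $p$. Set
$$F=f(A_k),\qquad w_p=f(A_k,p),\qquad\lambda=\Delta_k.$$
The gains $\Delta_t$ are non-increasing, and
$$f(u\mid A_{t-1})\le\Delta_t\quad\text{for every }u\in\mathcal U.\tag{1}$$
If $g_{t,p}>0$, then $d(u_t,p)=d(A_t,p)$.

## 4 Overview of proof

This section is informal. The full proofs are in the appendices.

**The example.** Let a sequence of centers approach a cluster of points, each three times closer than the previous one. Each raises the cluster's service by an $\varepsilon$ fraction. Give every center a nearby twin that forgoes this improvement and collects a slightly smaller private reward instead. Greedy prefers the original centers. It therefore misses every private reward, although its last center makes the earlier improvements redundant.

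Greedy must also be kept from jumping to the last center. For this we give each center and its twin a shared reward that decreases along the sequence. Shared rewards benefit both solutions, so they dilute the loss. To keep them small, we split the cluster in half every $T$ steps. After $J$ such phases, the loss per point is about $JT\varepsilon$, and the value per point is about $1+\frac32JT^2\varepsilon$. There is room for $J\approx\frac12\log_2(1/\varepsilon)$ phases, and optimizing $T$ gives Theorem 1.

**The matching guarantee.** An exchange argument bounds greedy's loss by the small improvements that it makes. After discarding $O(\sqrt\varepsilon)F$ of these, we show that in any metric the remaining steps form a forest. The weight of an antichain is limited by the available service, and the weight of a path is limited by the greedy rule. An entropy inequality then shows that splitting in half is the worst case.

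**The other regimes.** For inverse powers, nearby twins serve a distant cluster almost equally well, so the construction above fails. A logarithmic loss remains, with one contribution from each dyadic range of $\Delta_t-\lambda$. For Theorem 3, an advantage of only $g$ over $1-1/e$ forces greedy's gains to be spread over $\Omega(1/g)$ optimal clusters. The resulting overlap gives an advantage $\Omega(\eta_\phi^2/g)$, so $g=\Omega(\eta_\phi)$.

## A Improved approximation ratios

If $\lambda=0$, greedy is optimal. We assume $\lambda>0$ in Sections A.1–A.3.

### A.1 Preliminary tools

We begin with a metric version of the usual greedy exchange argument.

**Lemma 5.** *There are numbers $\rho_t\ge0$ and $z_{t,p}\ge\max\{d(u_t,p),\rho_t/2\}$ such that, with*
$$Y_t=\{(p,h)\in X_t:h\le\phi(z_{t,p})\},\qquad x_t=\sum_p\min\{g_{t,p},\ \phi(z_{t,p})-\phi(z_{t,p}+\rho_t)\},$$
*we have*
$$\mathrm{OPT}-F\le\sum_{t=1}^k\min\{x_t,\ \lambda-\Delta_t+|Y_t|\}.$$

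*Proof.* We maintain $O_t\subseteq O$, starting from $O_0=O$, and track $f(A_t\cup O_t)$. Each step deletes at most one element of $O$, so $O_{t-1}\neq\emptyset$. Let $o\in O_{t-1}$ be nearest to $u_t$, and set
$$\rho_t=d(u_t,o),\qquad z_{t,p}=\max\{d(u_t,p),d(O_{t-1},p)\}.$$
The triangle inequality gives $\rho_t\le2z_{t,p}$ and $d(o,p)\le z_{t,p}+\rho_t$. Hence $Y_t=X_t\cap L(O_{t-1})$ and $|Y_t\setminus L(o)|\le x_t$.

Adding $u_t$ increases the tracked value by $\Delta_t-|Y_t|$. Deleting $o$ afterwards costs at most
$$f(o\mid A_t)\le f(u_t\mid A_{t-1}\cup\{o\})=|X_t\setminus L(o)|\le\Delta_t-|Y_t|+x_t.$$
The first inequality holds because $f(A_{t-1}\cup\{o\})\le f(A_t)$.

Delete $o$ exactly when $x_t\le\lambda-\Delta_t+|Y_t|$. At the end, $O_k$ has one element for each step without a deletion. Deleting these elements costs at most $\lambda$ each, by (1) and submodularity. Summing the changes proves the lemma. ∎

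Call the $t$-th minimum in Lemma 5 the *loss* of step $t$. It is at most $\lambda$, since $Y_t\subseteq X_t$.

The next lemma is the source of the sharp constant. An *antichain* in a rooted forest is a set of nodes none of which is an ancestor of another.

**Lemma 6.** *Consider a rooted forest with node weights $b_t\ge m_0>0$, in which every antichain has weight at most $B$. Let $H_t$ be the largest weight of a downward path starting at $t$, and suppose all $H_t\le\Lambda$. For any $\beta>0$ and $M\ge m_0$,*
$$\sum_tb_t\le\beta\sum_tH_t+\frac B\beta\left(\frac16\log_2\frac M{m_0}+\frac12\right)+\frac{B\Lambda}M.$$

*Proof.* For $m\ge m_0$ and $H\ge0$, define
$$\Phi_H(m)=\frac m{6\beta}\log_2\frac m{m_0}+\int_0^H\Big(1-\frac{\beta y}m\Big)_+dy.$$
This is nonnegative and non-decreasing in both arguments.

We first show that $\Phi_H(m_1)+\Phi_H(m_2)\le\Phi_H(m)$ for $m=m_1+m_2$. Let $\nu=m_1/m\le1/2$ and $\sigma=\nu(1-\nu)$. The integrals on the left exceed the integral on the right by
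$$\frac m\beta\int_0^{\beta H/m}\left[\Big(1-\frac y\nu\Big)_++\Big(1-\frac y{1-\nu}\Big)_+-(1-y)_+\right]dy.$$
The integrand equals $1-y(1-\sigma)/\sigma$ for $y\le\nu$, and is nonpositive for $y\ge\nu$. Since $\sigma\le1/4$, the excess is at most
$$\frac m\beta\cdot\frac\sigma{2(1-\sigma)}\le\frac m{6\beta}\cdot4\sigma.$$
The logarithmic term on the right exceeds those on the left by $\frac m{6\beta}h_2(\nu)$, where $h_2$ is the binary entropy in bits. The standard inequality $h_2(\nu)\ge4\nu(1-\nu)$ proves the claim.

Let $m_t$ be the largest weight of an antichain in the subtree of $t$. We show by induction that the sum of $b_s-\beta H_s$ over this subtree is at most $\Phi_{H_t}(m_t)$. The children $s$ of $t$ satisfy $H_s\le H_t-b_t$ and $\sum_sm_s\le m_t$. Their subtrees therefore contribute at most $\Phi_{H_t-b_t}(m_t)$. Since $b_t\le m_t$,
$$\Phi_{H_t}(m_t)-\Phi_{H_t-b_t}(m_t)\ge b_t(1-\beta H_t/m_t)\ge b_t-\beta H_t,$$
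which completes the induction.

The set of nodes with $m_t>M$ is closed under taking ancestors and has at most $B/M$ lowest members. It is covered by that many paths, so its weight is at most $B\Lambda/M$. The roots of the remaining subtrees satisfy $\sum m_t\le B$, and each has
$$\Phi_{H_t}(m_t)\le\frac{m_t}\beta\left(\frac16\log_2\frac M{m_0}+\frac12\right).$$
Summing over these roots proves the lemma. ∎

### A.2 Slowly decaying service

We prove the guarantee in Theorem 1. Let $\varepsilon$ be sufficiently small, let $\eta=1-\varepsilon$, and assume $\phi(3x)\ge\eta\phi(x)$ for all $x$. Put
$$\beta=\sqrt{\varepsilon\log_2(1/\varepsilon)/12},\qquad\Lambda=\lambda/\sqrt\varepsilon.$$

#### A.2.1 Reduction to small gains

Let $1,\dots,t_0$ be the steps with $\Delta_t>\Lambda$, where possibly $t_0=0$. Their total loss is at most $t_0\lambda\le\sqrt\varepsilon F$. Call the other steps *late*. Define
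$$\mu_p=f(A_{t_0},p),\qquad \mu(Q)=\sum_{p\in Q}\mu_p,\qquad W=\mu(P),\qquad\tau_{t,p}=\min\{g_{t,p},\varepsilon\mu_p\}.$$
The late gains sum to $F-W$. Since $z_{t,p}+\rho_t\le3z_{t,p}$, every late step satisfies
$$x_t\le\sum_p\min\{g_{t,p},\varepsilon\phi(d(u_t,p))\}\le\sum_p\tau_{t,p}+\varepsilon f(u_t\mid A_{t_0})\le\sum_p\tau_{t,p}+\sqrt\varepsilon\,\Delta_t.\tag{2}$$
The last inequality uses $f(u_t\mid A_{t_0})\le\Delta_{t_0+1}\le\Lambda$.

Consider the pairs $(t,p)$ with $t$ late and $\tau_{t,p}>0$. Write $r=d(u_t,p)$, and define
$$\mathrm{Ann}(t,p)=\{q\in P:\varepsilon r<d(p,q)\le2r\}.$$
A pair is *shallow* if $r\le9\,d(A_k,p)$. It is *crowded* if $\varepsilon\mu(\mathrm{Ann}(t,p))>\sqrt\varepsilon\,\Delta_t$. It is *good* if it is neither.

**Lemma 7.** *The sum of $\tau_{t,p}$ over shallow and crowded pairs is $O(\sqrt\varepsilon)F$.*

*Proof.* Fix $p$. Its first shallow pair contributes at most $\varepsilon w_p$ and leaves it with service at least $\eta^2w_p$. Its shallow pairs thus contribute at most $3\varepsilon w_p$.

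Split the late steps into $O(\log(1/\varepsilon))$ windows of the form $D\le\Delta_t<2D$. Fix a window and put $n=\lceil\log_3(2/\varepsilon)\rceil\ge3$. Among the steps of this window that form a crowded pair with $p$, select $t_1<\dots<t_N$ as follows, writing $r_i=d(u_{t_i},p)$. Take $t_1$ to be the first such step, and $t_{i+1}$ to be the first with
$$\phi(r_{i+1})>\eta^{-n}\phi(r_i).$$
Step $t_i$ and the steps skipped directly after it contribute at most $\varepsilon w_p+(\eta^{-n}-1)w_p=O(n\varepsilon)w_p$. It remains to bound $N$.

The selection rule forces $r_{i+1}<3^{-n}r_i\le\varepsilon r_i/2$, so the annuli $\mathrm{Ann}(t_i,p)$ are disjoint. For $i\ge2$ and $q\in\mathrm{Ann}(t_i,p)$,
$$d(u_{t_N},q)\le3r_i,\qquad d(A_{t_1},q)\ge r_1-2r_i\ge r_1/3.$$
It follows that
$$\phi(d(u_{t_N},q))\ge\eta^{2-n(i-1)}f(A_{t_1},q)\ge(1+(i-1)\varepsilon)f(A_{t_1},q).$$
Since $f(A_{t_1},q)\ge\mu_q$, we obtain
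$$2D>f(u_{t_N}\mid A_{t_1})\ge\sum_{i=2}^N(i-1)\,\varepsilon\mu(\mathrm{Ann}(t_i,p))\ge\binom N2\sqrt\varepsilon\,D.$$
Hence $N=O(\varepsilon^{-1/4})$. Over all windows, the crowded pairs of $p$ contribute $O(\varepsilon^{3/4}\log^2(1/\varepsilon))w_p=O(\sqrt\varepsilon)w_p$. Now sum over $p$. ∎

For each step $t$ having a good pair, choose a good pair $(t,p_t)$ maximizing $r_t=d(u_t,p_t)$. This pair is not shallow, so $r_t>0$. Set
$$Q_t=\{q:(t,q)\text{ is good and }d(p_t,q)\le\varepsilon r_t\},\qquad b_t=\sum_{q\in Q_t}\tau_{t,q}\le\varepsilon\mu(Q_t).$$
Every good pair $(t,q)$ with $q\notin Q_t$ has $q\in\mathrm{Ann}(t,p_t)$. Together these pairs contribute at most $\sqrt\varepsilon\Delta_t$.

*Keep* step $t$ if $b_t\ge\sqrt\varepsilon\lambda$. By Lemmas 5 and 7, inequality (2), and $k\lambda\le F$,
$$\mathrm{OPT}-F\le\sum_{t\text{ kept}}b_t+O(\sqrt\varepsilon)F.\tag{3}$$

#### A.2.2 The forest of kept steps

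Join two kept steps $s,s'$ if $Q_s\cap Q_{s'}\ne\emptyset$. Let $C_t$ be the connected component of $t$ in the subgraph induced by the kept steps $s\ge t$.

For $s>t$, the set $C_s$ is contained in $C_t$ or disjoint from it. Also $\min C_t=t$. There is therefore a rooted forest on the kept steps in which $C_t$ is the subtree of $t$. Steps in an antichain have disjoint sets $Q_t$, so every antichain has weight at most $\varepsilon W$.

**Lemma 8.** *If $s\in C_t$, then $d(p_s,p_t)\le r_t/4$ and $r_s\le5r_t/4$.*

*Proof.* Write $r=r_t$ and $\delta_s=d(p_s,p_t)$. For every kept $s\ge t$,
$$r_s=d(A_s,p_s)\le d(u_t,p_s)\le r+\delta_s.$$
So the second assertion follows from the first.

Adjacent steps $s,s'\ge t$ satisfy $d(p_s,p_{s'})\le\varepsilon(2r+\delta_s+\delta_{s'})$. If $\delta_s\le r/4$, this gives first $\delta_{s'}\le r/2$ and then $\delta_{s'}\le\delta_s+3\varepsilon r$.

Suppose a path in the graph on $C_t$ leads from $t$ to a step with $\delta_s>r/4$. For each integer $1\le i\le1/(50\varepsilon)$, the path contains a step $s_i$ with $10i\varepsilon r\le\delta_{s_i}\le(10i+3)\varepsilon r$. Since $r_{s_i}\le2r$, the points of $Q_{s_i}$ lie at distances between $(10i-2)\varepsilon r$ and $(10i+5)\varepsilon r$ from $p_t$. These sets are thus disjoint subsets of $\mathrm{Ann}(t,p_t)$. For small $\varepsilon$,
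$$\varepsilon\mu(\mathrm{Ann}(t,p_t))\ge\left\lfloor\frac1{50\varepsilon}\right\rfloor\sqrt\varepsilon\lambda>\lambda\ge\sqrt\varepsilon\Delta_t.$$
This contradicts the goodness of $(t,p_t)$. ∎

**Lemma 9.** *In this forest, $H_t\le\Delta_t$.*

*Proof.* Take a downward path from $t$ to $v$, and let $u\in A_k$ be nearest to $p_v$. The pair $(v,p_v)$ is not shallow, so $d(u,p_v)<r_v/9$. For $s$ on the path and $q\in Q_s$, Lemma 8 gives
$$d(u,q)\le\left(\tfrac5{36}+\tfrac14+\varepsilon\right)r_s<(1-\varepsilon)r_s\le d(u_s,q).$$
Thus $u$ covers all layers of $X_s$ over $Q_s$, and these have measure at least $b_s$. The sets $X_s$ are disjoint and avoid $L(A_{t-1})$. The path therefore has weight at most $f(u\mid A_{t-1})\le\Delta_t$. ∎

#### A.2.3 Putting everything together

Apply Lemma 6 with $B=\varepsilon W$, $m_0=\sqrt\varepsilon\lambda$ and $M=\lambda$. Lemma 9 gives $H_t\le\Lambda$ and $\sum_tH_t\le F-W$. Hence
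$$\sum_{t\text{ kept}}b_t\le\beta(F-W)+\frac{\varepsilon W}\beta\left(\frac{\log_2(1/\varepsilon)}{12}+\frac12\right)+\sqrt\varepsilon W\le\beta F+O(\sqrt\varepsilon)F.$$
By (3), $F/\mathrm{OPT}\ge1-\beta-O(\sqrt\varepsilon)$. This is the guarantee in Theorem 1. ∎

### A.3 Inverse-power service

For $\kappa>0$, define $\theta_t(\kappa)=\sum_p\min\{g_{t,p},\kappa w_p\}$.

**Lemma 10.** *Let $\mathcal S$ be a set of steps whose gains $\Delta_t$ differ by at most $y$. Then $T=\sum_{t\in\mathcal S}\theta_t(\kappa)$ satisfies $T^2\le\kappa F(T+2y|\mathcal S|)$.*

*Proof.* Ignore points with $w_p=0$. Let $a_{t,p}=\min\{g_{t,p},\kappa w_p\}$, $T_p=\sum_{t\in\mathcal S}a_{t,p}$ and $s=\min\mathcal S$. If $u_t$ improves $p$, it covers all layers gained earlier over $p$. So for $t\in\mathcal S$, inequality (1) gives
$$y\ge f(u_t\mid A_{s-1})-\Delta_t\ge\sum_p\frac{a_{t,p}}{\kappa w_p}\sum_{v\in\mathcal S,\,v<t}a_{v,p}.$$
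Sum over $t$ and use Cauchy–Schwarz:
$$y|\mathcal S|\ge\sum_p\frac{T_p^2-\kappa w_pT_p}{2\kappa w_p}\ge\frac{T^2}{2\kappa F}-\frac T2.\qquad∎$$

*Proof of the guarantee in Theorem 2.* The hypothesis implies $\phi(x)-\phi(cx)\le\alpha\phi(x)\ln c$ for $c\ge1$. We need only consider steps with positive loss. They have $\rho_t>0$ and $|Y_t|>\Delta_t-\lambda$, and they satisfy
$$x_t\le\sum_p\min\{g_{t,p},\ \alpha w_p\rho_t/z_{t,p}\}\le2\theta_t(\alpha).\tag{4}$$

A step with $\Delta_t-\lambda\ge\lambda/\alpha$ loses at most $\lambda\le\alpha\Delta_t$. The steps with $\Delta_t-\lambda<\alpha\lambda$ lose $O(\alpha F)$ in total, by (4), Lemma 10 and $k\lambda\le F$. Split the rest into $O(\log(1/\alpha))$ windows $y\le\Delta_t-\lambda<2y$. It suffices to show that each window loses $O(\alpha F)$.

Fix a window. For $\xi\ge1$, let $\mathcal S_\xi$ consist of its steps with $\theta_t(\alpha)\ge y/\xi$. Lemma 10 gives
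$$\sum_{t\in\mathcal S_\xi}\theta_t(\alpha)\le3\xi\alpha F,\qquad y|\mathcal S_\xi|\le3\xi^2\alpha F.\tag{5}$$
In particular, $\mathcal S_8$ loses $O(\alpha F)$.

Assign each other step the *class* $\xi\in\{8,16,32,\dots\}$ for which $y/(2\xi)\le\theta_t(\alpha)<y/\xi$. Define
$$R_t=e^{\xi/4}\rho_t,\qquad Y'_t=\{(p,h)\in X_t:h\le\phi(z_{t,p}+2R_t)\}.$$
Every center within $2R_t$ of $u_t$ covers $Y_t'$. Moreover,
$$|Y_t\setminus Y'_t|\le\ln(1+4e^{\xi/4})\,\theta_t(\alpha)\le(\xi/4+2)y/\xi\le y/2,$$
so $|Y'_t|\ge y/2$.

Call such a step *near* $p$ if $g_{t,p}>0$ and $d(u_t,p)\le R_t$. Suppose three steps $t_1<t_2<t_3$ of the window, of any classes, are near $p$. Then $u_{t_3}$ is within $2R_{t_i}$ of $u_{t_i}$ for $i=1,2$. It covers $Y'_{t_1}$, $Y'_{t_2}$ and $X_{t_3}$, so (1) gives $\Delta_{t_1}\ge\Delta_{t_3}+y$. This is impossible within the window. Each point thus has at most two near steps, and these contribute at most $4\alpha F$ in total to the middle sums in (4).

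Every other term of class $\xi$ is at most $\min\{g_{t,p},\alpha e^{-\xi/4}w_p\}$. Apply Lemma 10 to the class with $\kappa=\alpha e^{-\xi/4}$, bounding its size by (5) for $\mathcal S_{2\xi}$. These terms sum to $O(\xi e^{-\xi/8}\alpha F)$, and the sum over all classes is $O(\alpha F)$. ∎

### A.4 A linear advantage over $1-1/e$

*Proof of the guarantee in Theorem 3.* Let $\eta=\eta_\phi$. We may assume $\eta>0$. Normalize $\mathrm{OPT}=k$, write $F/k=1-1/e+g$, and suppose that $g<10^{-7}\eta$.

**Slack.** Let $\mathrm{gap}_t=k-f(A_t)$ and $S_t=k\Delta_t-\mathrm{gap}_{t-1}\ge0$. Then
$$\mathrm{gap}_t=k(1-1/k)^t-\frac1k\sum_{s\le t}(1-1/k)^{t-s}S_s.$$
Use $(1-1/k)^{k-1}\ge1/e$ and the bound $(1-1/k)^k\le1/e-1/(10ek)$ from [BBE+26, Lemma 33]. We obtain
$$g\ge\frac1{10ek},\qquad\sum_tS_t\le egk^2,\qquad f(A_t)\le t+egk.\tag{6}$$
In particular, $k>10^5$. Choose $t^*\in(k/2,k]$ with $S_{t^*}\le2egk$, and let $I=\{t:k/4\le t<t^*\}$. Then $|I|\ge k/5$, and for $t\in I$,
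$$1/3\le\mathrm{gap}_k/k\le\Delta_t\le F/t\le4.$$

**Spread.** Assign each point to a nearest center in $O=\{o_1,\dots,o_k\}$. Let the *zone* $Z_j$ consist of the layers of $L(o_j)$ over the points assigned to $o_j$. The zones partition $L(O)$. Define
$$r_{t,j}=|Z_j\setminus L(A_{t-1})|,\quad R_t=\sum_jr_{t,j},\quad a_{t,j}=|X_t\cap Z_j|,\quad a_t=\sum_ja_{t,j}.$$
We have $r_{t,j}\le\Delta_t$ and $R_t=\mathrm{gap}_{t-1}+|L(A_{t-1})\setminus L(O)|$. Consequently,
$$r_{t,j}-R_t/k\le S_t/k,\qquad|L(A_{t-1})\setminus L(O)|\le S_t.\tag{7}$$
Since $R_t\le k$, the quantity $V_t=\sum_jr_{t,j}^2-R_t^2/k$ lies in $[0,S_t]$. For $t\in I$,
$$V_{t+1}-V_t=\sum_ja_{t,j}^2-\frac{a_t^2}k-2\sum_ja_{t,j}\Big(r_{t,j}-\frac{R_t}k\Big)\ge\sum_ja_{t,j}^2-\frac{16+8S_t}k.$$
Summing and using (6) gives
$$\sum_{t\in I}\sum_ja_{t,j}^2\le2egk+16+8egk\le500gk.$$

Let $D=\lfloor10^{-6}/g\rfloor\le k$. Let $N_t$ be a set of $D$ optimal centers nearest to $u_t$. Let $K$ be the union of the sets $X_t\cap Z_j$ with $t\in I$ and $o_j\notin N_t$. By (7) at $t^*$ and Cauchy–Schwarz,
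$$|K|\ge k/15-2egk-\sqrt{kD\cdot500gk}\ge k/25.$$

**Overlap.** Take $(p,h)\in X_t\cap Z_j$ with $o_j\notin N_t$. Every $o\in N_t$ satisfies
$$d(o,p)\le d(o_j,u_t)+d(u_t,p)\le3\max\{d(u_t,p),d(o_j,p)\},$$
so it covers $(p,\eta h)$. Scaling the heights in $K$ by $\eta$ thus gives a set of measure at least $\eta k/25$, each layer of which is covered by at least $D$ optimal centers. For every step $t$,
$$k\Delta_t\ge\sum_jf(o_j\mid A_{t-1})\ge\mathrm{gap}_{t-1}+(D-1)\big(\eta k/25-f(A_{t-1})\big).$$
By (6), at least $\eta k/100$ steps have $f(A_{t-1})\le\eta k/50$. Since $D-1\ge10^{-6}/(2g)$, each has $S_t\ge10^{-8}\eta k/g$. Now (6) gives $eg^2\ge10^{-10}\eta^2$, contradicting $g<10^{-7}\eta$. ∎

## B Asymptotically tight examples

We allow weights on the points. Rational weights can be scaled to integers and replaced by copies having the same distances to the candidates. In Section B.1, each copy gets its own pendant edge. Elsewhere, copies are placed at a sufficiently small positive distance from one another.

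We also pass to limits. Suppose objectives on a fixed finite candidate set converge to $f$. Strict comparisons under $f$ eventually persist, so every greedy run for a sufficiently close objective is a greedy run for $f$. It therefore suffices to show that all greedy runs for $f$ are bad. The same argument allows real weights.

### B.1 The example for Theorem 1

Let $\eta=1-\varepsilon$ and $\phi(x)=\eta^{\max(0,\lceil\log_3x\rceil)}$, with $\phi(0)=1$. Then $\eta_\phi=\eta$. Set
$$J=\left\lfloor\tfrac12\log_2(1/\varepsilon)\right\rfloor,\qquad T=\left\lfloor\sqrt{2/(3J\varepsilon)}\right\rfloor,\qquad n=2^{J-1}.$$

**The tree.** Take a rooted tree with levels $0,\dots,JT-1$ and leaves at level $0$. A node at level $\ell\ge1$ has two children if $T$ divides $\ell$, and one child otherwise. There are $2^{\lfloor\ell/T\rfloor}$ leaves below a node at level $\ell$, and $n$ leaves in all. Let $k\le2nT$ be the number of nodes. Define
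$$b_\ell=2^{\lfloor\ell/T\rfloor}\varepsilon\eta^\ell,\qquad c_\ell=\varepsilon n+(1+\varepsilon)\sum_{i<\ell}b_i.$$

**The instance.** Let $N$ be a large integer. Give the edges between levels $\ell$ and $\ell+1$ length $9^{2N}(9^{\ell+1}-9^\ell)$. Attach to every leaf a *leaf point* of weight $\eta^{-2N}$, by an edge of length $9^{2N}$. For each node $v$, at level $\ell$, add:

- a candidate $u_v$, located at $v$;
- a candidate $o_v$, attached to $v$ by an edge of length $9^N$;
- a point of weight $c_\ell\eta^{-N-1}$, attached to $v$ by an edge of length $2\cdot9^N$;
- a point of weight $\eta b_\ell$, attached to $o_v$ by an edge of length $1$.

Let $d$ be the square root of the tree distance. This metric is Euclidean: use one coordinate per edge, and give a vertex the square root of the edge's length in each coordinate on its path to the root. A tree distance $s\ge1$ yields service $\eta^{\lceil\log_9s\rceil}$.

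As $N\to\infty$, the weighted objective has the following limit, where $v$ is a node at level $\ell$.

1. Each leaf point below $v$ receives $\eta^\ell$ from $u_v$ and $\eta^{\ell+1}$ from $o_v$.
2. Any other leaf point receives $\eta^{i+1}$ from both, where $i$ is the level of its lowest common ancestor with $v$.
3. Choosing at least one of $u_v,o_v$ earns a shared reward $c_\ell$.
4. Choosing $o_v$ earns a private reward $\eta b_\ell$.

**Greedy's run.** We claim that greedy picks all the $u_v$, level by level from the root. Suppose it has picked exactly those above level $\ell$ and some, but not all, of those at level $\ell$. Every leaf point has service at least $\eta^{\ell+1}$, with equality below the unchosen nodes of level $\ell$. We may assume this in the first step too, since every candidate supplies that baseline.

An unchosen $u_v$ at level $\ell$ gains $c_\ell+b_\ell$. Now consider a node $v'$ at level $\ell'\le\ell$. For $i\ge\ell'$, its candidates give service at least $\eta^i$ only below its ancestor at level $i$. Hence $u_{v'}$ gains at most
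$$c_{\ell'}+\sum_{i=\ell'}^\ell b_i,$$
which is strictly less than $c_\ell+b_\ell$ if $\ell'<\ell$. For $o_{v'}$ the same bound holds with $b_{\ell'}$ replaced by $\eta b_{\ell'}$, so it is strictly smaller even when $\ell'=\ell$. Finally, a candidate $o_{v'}$ above level $\ell$ gains only its private reward, which is at most $\varepsilon n\le c_\ell$. This proves the claim.

**The ratio.** Let $C$ be the sum of all shared rewards. Greedy obtains $n+C$, while choosing all the $o_v$ obtains
$$\eta n+C+\eta n(1-\eta^{JT}).$$
For $\ell=jT+s$ with $0\le s<T$, level $\ell$ has $n/2^j$ nodes and $\sum_{i<\ell}b_i\le\varepsilon2^j(T+s)$. Since $2n\le\varepsilon^{-1/2}$,
$$C\le k\varepsilon n+(1+\varepsilon)\tfrac32JT^2\varepsilon n\le n\big(J^{-1/2}+1+\varepsilon\big).$$
With $\beta$ as in Section A.2, we have
$$1-\eta^{JT}=\sqrt{2J\varepsilon/3}-O(J\varepsilon)=2\beta-O(\sqrt\varepsilon).$$
Therefore
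$$\frac{\mathrm{OPT}}F\ge1+\frac{2\beta-O(\sqrt\varepsilon)}{2+J^{-1/2}+\varepsilon}\ge1+\beta-O(\sqrt\varepsilon).$$
As $\beta^2=O(\sqrt\varepsilon)$, greedy's ratio is at most $1-\beta+O(\sqrt\varepsilon)$. This completes Theorem 1. ∎

### B.2 The example for Theorem 2

Let $\alpha$ be small, $\gamma=2^{-\alpha}>1/2$ and $J=\lfloor\log_4(1/\alpha)\rfloor$. Take the complete $4$-ary tree of height $J$, with $n=4^J$ leaves at level $0$ and $k\le4n/3$ nodes. Set
$$b_\ell=(1-\gamma)(4\gamma)^\ell,\qquad c_\ell=b_J-b_\ell/2.$$
Note that $b_J\le\alpha4^J\le1$ and $b_{\ell-1}<b_\ell/2$.

**The instance.** Associate a candidate $u_v$ with each node $v$, and a point of weight $N^\alpha$ with each leaf. Suppose two distinct objects have lowest common ancestor $v$, at level $\ell$. Their distance is $N2^\ell$ if one of them is $u_v$, and $N2^{\ell+1}$ otherwise.

To check the triangle inequality, take three objects whose lowest common ancestor is at level $\ell$. If two lie below the same child, their distance is at most $N2^\ell$, and the third is at equal distance at least $N2^\ell$ from both. Otherwise all three distances lie in $[N2^\ell,N2^{\ell+1}]$.

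Attach $k$ extra candidates to the root candidate by edges of length $N^2$. Attach to every candidate a private point by an edge of length $1$. Its weight is $2c_\ell$ for a tree candidate at level $\ell$, and $2b_J$ for an extra candidate.

As $N\to\infty$, a candidate $u_v$ at level $\ell$ earns a private reward $c_\ell$ and gives $\gamma^\ell$ to each leaf point below $v$. It gives $\gamma^{i+1}$ to any other leaf point, where $i$ is the level of their lowest common ancestor. An extra candidate earns only $b_J$.

**Greedy's run.** Use the same induction over levels as before. While level $\ell$ is being selected, an unchosen candidate at that level gains $b_J+b_\ell/2$. An extra candidate gains $b_J$. A candidate at level $\ell'<\ell$ gives service at least $\gamma^i$ to only $4^{i-1}$ leaf points when $\ell'<i\le\ell$. It therefore gains at most
$$b_J+\frac{b_{\ell'}}2+\sum_{i=\ell'+1}^\ell\frac{b_i}4<b_J+\frac{b_\ell}2,$$
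using $b_{i-1}/2+b_i/4<b_i/2$. In the first step, all tree candidates also gain a common baseline, which preserves these comparisons. So greedy selects all tree candidates, and $F\le n+kb_J\le3n$.

**The ratio.** Replace the candidates at internal nodes by extra candidates. The leaf points keep their service, and the value increases by
$$\sum_{\ell=1}^J4^{J-\ell}\frac{b_\ell}2=\frac{n\gamma(1-\gamma^J)}2=\Omega(n\alpha\log(1/\alpha)).$$
This completes Theorem 2. ∎

### B.3 The example for Theorem 3

Assume $\eta_\phi<1$, since otherwise there is nothing to prove. Choose $x>0$ with $\phi(x)>0$ such that $\zeta=\phi(3x)/\phi(x)<1$ is close to $\eta_\phi$. Let $q=1-1/k$.

Arrange the points in $k+1$ rows and $k$ columns. Each point in row $i\le k$ has weight $q^{i-1}/k$, and each point in the last row has weight $q^k$. Every column then has weight $1$. There is a candidate for each column and for each of the first $k$ rows. A candidate is at distance $x$ from its own points and $3x$ from the other points. All remaining distances are $2x$.

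A nonempty solution whose rows and columns cover weight $c$ has value $\phi(x)(\zeta k+(1-\zeta)c)$. After rows $1,\dots,t-1$ are chosen, row $t$ and every column each have uncovered weight $q^{t-1}$, and later rows have less. Greedy may therefore choose all $k$ rows, whereas the columns cover everything. Its ratio is $1-(1-\zeta)q^k$. Letting $k\to\infty$ and $\zeta\to\eta_\phi$ completes Theorem 3. ∎

## C Omitted proofs

We justify the comparison with LP rounding, using the following result of Harris et al. [HLP+19, Corollary 2.6 and Theorem 2.8]. Let $y\in[0,1]^{\mathcal U}$ have total mass $k$. Suppose each demand $j$ has a location $p_j$, a radius $r_j$ and a probability $\pi_j$, and the $y$-mass within distance $r_j$ of $p_j$ is at least $\pi_j$. Then a randomized polynomial-time algorithm returns a set $U$ of at most $k$ centers with $\Pr[d(U,p_j)\le9r_j]\ge\pi_j$ for every $j$.

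**Lemma 11.** *With service values given as rational numbers, submodular clustering has a randomized polynomial-time algorithm of expected value at least $\eta_\phi^2\,\mathrm{OPT}$.*

*Proof.* For each $p$, list its distinct distances to the candidates as $r_{p,1}<\dots<r_{p,m}$. Put $\delta_{p,i}=\phi(r_{p,i})-\phi(r_{p,i+1})$ for $i<m$, and $\delta_{p,m}=\phi(r_{p,m})$. Create a demand at $p$ for each radius, and maximize $\sum_{p,i}\delta_{p,i}\pi_{p,i}$ over $y$ and $\pi$ as above. This linear program has value at least $\mathrm{OPT}$.

Round its solution to $U$. If $i$ is the least index with $d(U,p)\le9r_{p,i}$, then $p$ receives at least $\eta_\phi^2\phi(r_{p,i})$. Hence
$$f(U,p)\ge\eta_\phi^2\sum_i\delta_{p,i}\,\mathbf 1\{d(U,p)\le9r_{p,i}\}.$$
Take expectations and sum over $p$. ∎

For irrational service values, such as those of $\phi_\alpha$, approximating the coefficients changes this guarantee by an arbitrarily small amount.
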